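# Dynamics Preserving Adversarial Winning Tickets Exist at the Optimal Density 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training makes deep networks more robust, but it is expensive, which motivates pruning them before training. Shi et al. (2022) bounded the distance between the adversarial training of a dense network and that of a masked one. Their bound contains a mask objective that is not shown to be small, has an error floor proportional to the attack radius, and covers only a short training time. We address all three limitations. We prove that a Gaussian ReLU network of width $n$, with at least two hidden layers and hence order $n^2$ weights, contains a sub-network of $O(n)$ weights whose adversarial training follows the dense one at every input, to any prescribed accuracy. The sub-network keeps the original weights and learning rate, and one mask serves all data sets and attack radii. The only other errors are a step size term and a term that vanishes for exact attacks. The result covers any prescribed training time, and infinite time under weight decay towards the initialization. Conversely, every mask with $o(n)$ weights fails. The proof uses a new stability bound for adversarial training, whose square root dependence on the kernel error is optimal.

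## 1 Introduction

Small perturbations of an input can change the prediction of a deep neural network (Szegedy et al., 2014). The standard defense is *adversarial training* (Madry et al., 2018), which updates the weights on perturbed inputs chosen by an attack. It works best with large networks, so one would like to remove most of the weights beforehand.

The *Lottery Ticket Hypothesis* (LTH) of Frankle and Carbin (2019) predicts that this is possible: some sparse sub-network, trained alone from its original weights, should do as well as the dense network. Liu and Zenke (2020) searched for such sub-networks by matching the *Neural Tangent Kernel* (NTK). Shi et al. (2022) carried this idea to adversarial training and named the resulting sub-network an *Adversarial Winning Ticket* (AWT). Let $\alpha_0^2$ be the optimal value of their mask objective and $\varepsilon$ the attack radius. Their main theorem states that, for $T$ steps of size $O(1/T)$, the dense and sparse outputs satisfy

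$$\frac1N\sum_{i=1}^N\|f_t(x_i)-f_t^s(x_i)\|^2\le 4(\alpha_0+4C_q\varepsilon)^2\tag{1}$$

on the training inputs, where $C_q$ bounds derivatives with respect to the input.

Bound (1) does not yet show that an AWT exists. First, it gives no estimate of $\alpha_0$. This is a real obstacle, since random pruning to density $p$ multiplies the NTK of a network with $L$ hidden layers by $p^L$ (Yang and Wang, 2023). Second, $C_q\varepsilon$ is also the bound on how far the attack can move the output, so (1) cannot tell an adversarially trained network from a naturally trained one. Third, the total training time is limited to a constant fixed by the proof.

Our contributions are the following.

- We prove a stability theorem for adversarial training of general architectures (Theorem 1). Its main bound has no term in $\varepsilon$, needs no input derivatives, and holds for arbitrary training times. Its exponent $1/2$ in the kernel error is optimal (Proposition 2).
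- We prove that deep ReLU networks contain AWTs with $O(n)$ weights, without rescaling weights or learning rate (Theorem 2(i)). The error is controlled on the whole input domain.
- We prove that $\Omega(n)$ weights are necessary, even if the mask may depend on the data (Theorem 2(ii)). The critical density is therefore of order $1/n$.

Section 2 reviews earlier work. Section 3 states the theorems, Section 4 gives two examples on their sharpness, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Related Works

### 2.1 Adversarial Robust Learning

Gao et al. (2019) and Zhang et al. (2020) used convexity near initialization to show that wide networks reach a small adversarial loss. These results control the loss of one run and do not compare two runs. For linear models, adversarial training is a subgradient method (Charles et al., 2019). Bassily et al. (2020) proved stability of subgradient methods through monotonicity, and Xing et al. (2021) and Xiao et al. (2022) studied stability of adversarial training, including inexact attacks. Those works perturb the data of a fixed model. We borrow the monotonicity argument, but our two models are nonconvex and have different parameter spaces.

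### 2.2 Sparse Learning

**Pruning Methods.** The strong LTH (Malach et al., 2020; Pensia et al., 2020) concerns the function computed by a pruned random network, without training. Two results on dynamics are closer to ours.

Yang and Wang (2023) show that random pruning preserves the initial NTK at a pair of inputs when the weights are rescaled by $p^{-1/2}$. Their width condition requires $p\gtrsim n^{-1/2}$, that is, at least order $n^{3/2}$ weights. Wang et al. (2025) compress a layer to polylogarithmic width while preserving its training. They reweight the neurons, modify the update rule, and assume an analytic training map. Worst-case attacks make that map discontinuous in general. Neither result applies to the unmodified masked network in (1).

Kumar et al. (2024) give barriers to pruning at initialization that come from fitting noisy data. Our lower bound comes from the scale of the weights.

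**Adversarial Pruning Methods.** Robust sparse networks have been found empirically by Ye et al. (2019) and Sehwag et al. (2020), among others. To our knowledge, (1) is the only earlier guarantee that a masked network follows dense adversarial training.

### 2.3 Neural Tangent Kernel

Wide networks evolve like linear models governed by the NTK (Jacot et al., 2018; Lee et al., 2019; Arora et al., 2019). Fu and Wang (2024) extended this to adversarial training when the attack is modeled as a gradient flow. We allow constrained attacks that depend discontinuously on the network.

## 3 Dynamics Preserving Sub-Networks

We first show which quantities control the distance between two runs of adversarial training. We then determine how many weights are needed to make these quantities small. Vector norms are Euclidean and matrix norms are operator norms.

### 3.1 Dynamics of Adversarial Training

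Let $f_\theta:\mathcal X\to\mathbb R^k$ be a model with parameter Jacobian $J_\theta(x)$. We require

$$f_{\theta'}(x)-f_\theta(x)=\int_0^1J_{\theta+u(\theta'-\theta)}(x)(\theta'-\theta)\,du.\tag{2}$$

This holds for $C^1$ models. It also holds for ReLU networks with the backpropagation Jacobian, because $(\max\{v,0\})'=1_{v>0}\,v'$ almost everywhere for absolutely continuous $v$.

Each example $(x_i,y_i)$, $i\le N$, has a perturbation set $S_i\subset\mathcal X$ containing $x_i$, such as an $\ell_p$ ball of any radius intersected with $\mathcal X$. We write $\mathbb E_i$ for the average over $i$. The loss $\ell(u,y)\ge0$ is $C^2$ in $u$ with $0\preceq\nabla^2\ell\preceq I$. Both the squared loss and cross-entropy qualify.

At step $t$ an attack picks points $z_{t,i}\in S_i$ by any rule, and

$$\theta_{t+1}=\theta_t-\eta\,\mathbb E_i\,J_{\theta_t}(z_{t,i})^\top g_{t,i}-\eta\lambda(\theta_t-\theta_0),\qquad g_{t,i}=\nabla\ell(f_t(z_{t,i}),y_i),\tag{3}$$

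where $f_t=f_{\theta_t}$ and $0\le\eta\lambda\le1/2$. Plain adversarial training is the case $\lambda=0$. For $H\ge1$, a run of $T$ steps has *horizon at most $H$* if $\min\{\eta T,1/\lambda\}\le H$. Thus $T=\infty$ is allowed when $\lambda>0$.

For a binary mask $m$, the sparse network starts at $m\odot\theta_0$. Its parameters are the retained coordinates, and it follows (3) with the same $\eta,\lambda$ and its own attack. A superscript $s$ marks its quantities. The *transfer gap* of the two runs is

$$\rho=\max\Big\{0,\ \sup_{t<T}\mathbb E_i\big[\ell(f_t(z^s_{t,i}),y_i)-\ell(f_t(z_{t,i}),y_i)+\ell(f^s_t(z_{t,i}),y_i)-\ell(f^s_t(z^s_{t,i}),y_i)\big]\Big\}.$$

It is at most the sum of the suboptimalities of the two attacks, so it vanishes for exact attacks. More generally, it vanishes whenever each network's own adversarial examples are on average at least as harmful as those transferred from the other network. Failure of this condition is a known symptom of gradient masking (Athalye et al., 2018).

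For a function $h$ and a matrix-valued kernel $E$, set

$$|h|^2=\mathbb E_i\sup_{z\in S_i}\|h(z)\|^2,\qquad |E|^2=\mathbb E_i\mathbb E_j\sup_{z\in S_i,\,z'\in S_j}\|E(z,z')\|^2.\tag{4}$$

Fix a positive semidefinite kernel $K:\mathcal X^2\to\mathbb R^{k\times k}$ and a radius $R$. The target distance and the kernel distance are

$$\alpha=|f_0-f_0^s|,\qquad \delta=\max_{\text{both networks}}\ \sup_{\theta,\theta'}\big|J_\theta(\cdot)J_{\theta'}(\cdot)^\top-K\big|,\tag{5}$$

where $\theta,\theta'$ range over the ball of radius $R$ about that network's initialization. The objective of Shi et al. looks only at the clean inputs and the first adversarial examples, whereas (5) looks at the whole perturbation sets. Let $\mathcal L_0=\mathbb E_i\sup_{z\in S_i}\ell(f_0(z),y_i)$.

**Theorem 1 (Stability of adversarial training).** *Suppose $\|K(x,x)\|\le\kappa^2$ on $\mathcal X$. Let $G\ge4\sqrt{\mathcal L_0+2}$ and $R=(\kappa+1)GH$. Assume that the horizon is at most $H$, and that $\alpha\le1$, $\delta GH\le1$ and $\eta\kappa^2\le1/4$. Put $\beta=\alpha+2\delta GH$.*

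*(a) For all $t\le T$,*

$$|f_t-f_t^s|\le\beta+\kappa\sqrt{H\,(4G\beta+2\rho+4\kappa^2G^2\eta)}.$$

*(b) Write $K(x,x')=\Phi(x)\Phi(x')^*$, where $\Phi(x)$ maps a Hilbert space to $\mathbb R^k$. If $\Phi$ and every $f_t^s$ vary by at most $\omega$ within each $S_i$, then for all $t\le T$ and any value of $\rho$,*

$$|f_t-f_t^s|\le\beta+\kappa H\big(\kappa\beta+(\kappa+G)\omega\big).$$

*Both parts also hold when the two norms in (4) are replaced by the suprema over $\mathcal X$ and $\mathcal X^2$.*

Part (a) removes the floor in $\varepsilon$. Its step size term is $O(T^{-1/2})$ in the regime $\eta=O(1/T)$ of (1).

Part (b) extends (1) to long horizons. Suppose, as in the proof of (1), that outputs and Jacobians are Lipschitz in the input and that the kernels drift by $o(1)$. Take $\Phi=J_{\theta_0}$. Then $\alpha$ and $\delta$ are $O(\alpha_0+\varepsilon)+o(1)$, and $\omega=O(\varepsilon)$. So (b) gives the order of (1) for arbitrary attacks, at a cost polynomial in $H$.

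### 3.2 Finding Adversarial Winning Tickets

Let $\mathcal X\subset[0,\infty)^d$ be compact, for example the image domain $[0,1]^d$. Labels lie in a fixed set $\mathcal Y$ with $\sup_{y\in\mathcal Y}\ell(0,y)<\infty$. With $\sigma$ the ReLU and $L\ge2$ hidden layers of width $n$, the network is

$$h^0=\bar x=(x,1),\qquad h^l=\sigma(\overline W^lh^{l-1}),\qquad f_\theta(x)=W^{L+1}h^L,\qquad \overline W^l=\sqrt{2/n}\,W^l.$$

All entries of $\theta=(W^1,\dots,W^{L+1})$ are trained, and they start as independent standard Gaussians. Let $\Theta$ be the limiting NTK, recalled in Appendix B.1, and let $\kappa^2=\max_{x\in\mathcal X}\Theta(x,x)$. Constants may depend on $L,d,k,\mathcal X,\mathcal Y$ and $\ell$. Define

$$\operatorname{Err}(m)=\sup_{t\le T}\ \sup_{x\in\mathcal X}\|f_t(x)-f_t^s(x)\|.$$

A *training problem* is a choice of data, perturbation sets, attacks and $\eta,\lambda,T$ as in Section 3.1, with $\eta\kappa^2\le1/4$.

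**Theorem 2 (Existence and optimal size of adversarial winning tickets).** *For $\Delta\in(0,1)$ and $H\ge1$ there are positive constants $G=G(\Delta)$, $C=C(\Delta,H)$ and $c=c(\Delta,H)$ such that, for all large $n$, the following hold with probability at least $1-\Delta$ over $\theta_0$.*

*(i) There is a mask $m$ with at most $Cn$ retained weights such that every training problem of horizon at most $H$ satisfies*

$$\operatorname{Err}(m)\le\Delta+\kappa\sqrt{2H\rho}+2\kappa^2G\sqrt{H\eta}.\tag{6}$$

*(ii) For every mask $m$ with at most $cn$ retained weights and every training problem of horizon at most $H$,*

$$\operatorname{Err}(m)\ge\min\Big\{1,\frac{D-\Delta}2\Big\},\qquad\text{where } D=\sup_{t\le T}\sup_{x\in\mathcal X}\|f_t(x)-f_0(x)\|.$$

Neither $N$ nor $\varepsilon$ enters (6) or the required width. Since the bound is uniform in $x$, it also compares the two networks on adversarially perturbed test inputs.

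Letting $\Delta$ tend to zero slowly, (i) shows that every density $p_n$ with $np_n\to\infty$ admits tickets whose error vanishes as $n\to\infty$ and $\eta,\rho\to0$. By (ii), no density with $np_n\to0$ does so if the dense network moves at all. Appendix C gives a simple problem in which $D\ge1$ for every attack.

Part (i) follows from Theorem 1 and the next result.

**Proposition 1.** *Take $K=\Theta I_k$ and use supremum norms in (5). For every $\zeta>0$ there is $C_\zeta$ with the following property. For each fixed $R$ and all large $n$, with probability at least $1-\zeta$ some mask with at most $C_\zeta n$ retained weights has $\alpha\le\zeta$ and $\delta\le\zeta$.*

The mask has two disjoint branches. The *kernel branch* alternates layers of order $n$ neurons with layers of constant size. It selects weights by sign, so that they add coherently and restore the scale lost in pruning. Its readout weights alone then reproduce the NTK of all the dense layers. The *offset branch* has order $\sqrt n$ neurons per layer. This is enough to correct the initial output, but too few to affect the kernel.

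## 4 Toy Examples

Both examples use linear models, one data point $x=0$ with label $0$, the squared loss, exact attacks and $\lambda=0$.

### 4.1 The Original Objective Cannot Remove the Floor

Let $S=[-\varepsilon,\varepsilon]$ with $\varepsilon<1$, and let $f_\theta(z)=\theta_1(1+z)+\theta_2(z-\varepsilon)$. Start at $(1,1)$ and mask the second coordinate. Both attacks pick $z=\varepsilon$. The two outputs agree there, and so do the two kernels at the pair $(0,\varepsilon)$. These are the only quantities in the objective of Shi et al., so $\alpha_0=0$. Yet $|f_0(0)-f^s_0(0)|=\varepsilon$. A stronger objective such as (5) is therefore needed.

### 4.2 The Square Root Is Necessary

For natural training, Theorem 1(b) with $\omega=0$ is linear in $\delta$. Adversarial training is less stable.

**Proposition 2.** *For every $0<\delta\le1/50$ there are a linear model and a mask with $\alpha=\rho=0$, $\kappa^2\le1.03$ and kernel distance $\delta$, such that $|f_T(0)-f_T^s(0)|\ge\sqrt\delta/30$ whenever $\eta\le1/100$ and $\eta T=1/2$.*

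*Proof.* Put $\tau=\sqrt{\delta/2}\le1/10$, $S=[-1,1]$ and

$$f_\theta(z)=\theta_1|z|+\theta_2(\tau z+1-|z|)+\theta_3\sqrt2\,\tau\max\{-z,0\}.$$

Start at $(1,0,0)$, mask the third coordinate, and let $K$ be the dense kernel. Then $\alpha=0$, $\kappa^2=1+3\tau^2$, and the kernel distance is $2\tau^2=\delta$.

In either run, let $A_\pm$ be $\eta$ times the sum of the residuals over the past steps that attacked $\pm1$, and let $A=A_++A_-$. While only $\pm1$ have been attacked, we have $\theta_1=1-A$ and $f(0)=\theta_2=-\tau(A_+-A_-)$. In the dense run we also have $\theta_3=-\sqrt2\tau A_-$.

By induction, $A_\pm\ge0$, $A\le\eta t\le1/2$, $f(\pm1)\in[0.48,1]$ and $|f(0)|\le0.05$. Since $f$ is linear on each half of $S$, the next attack is again at $\pm1$. In particular $A\ge0.24$ at time $T$.

In the sparse run, $f(1)-f(-1)=-2\tau^2(A_+-A_-)$. The attack picks the larger value, so $|A_+-A_-|\le\eta$ throughout. In the dense run, $f(1)-f(-1)=-2\tau^2(A_+-2A_-)$, so $|A_+-2A_-|\le2\eta$. At time $T$ the dense run therefore has

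$$A_+-A_-=\tfrac13A+\tfrac23(A_+-2A_-)\ge0.08-\tfrac43\eta.$$

The outputs at $0$ differ by at least $\tau(0.08-7\eta/3)\ge\sqrt\delta/30$. ∎

## 5 Conclusions

Deep ReLU networks contain data-independent sub-networks that preserve the dynamics of adversarial training at any attack radius, and the smallest ones have order $n$ weights.

The result has limits. The constant $C(\Delta,H)$ comes from universal approximation and may be exponential in $d$. We do not prove that projected gradient attacks have a small transfer gap, or that the search algorithm of Shi et al. finds our mask. Infinite training time is covered only when $\lambda>0$. Finally, a ticket inherits the robustness of the dense network, which can itself be limited in the lazy regime (Wang et al., 2022).

# Supplementary Materials

## A Proof of Theorem 1

Both choices of norms satisfy, for all $z_i\in S_i$ and $g_i\in\mathbb R^k$,

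$$(\mathbb E_i\|h(z_i)\|^2)^{1/2}\le|h|\le\sup_{\mathcal X}\|h\|,\qquad |\mathbb E_jE(\cdot,z_j)g_j|\le|E|\,(\mathbb E_j\|g_j\|^2)^{1/2}.\tag{A.1}$$

We use only (A.1) and the triangle inequality, so one proof covers both. Factor $K=\Phi\Phi^*$ through its reproducing kernel Hilbert space, so that $\|\Phi(x)\|\le\kappa$. We omit labels from the notation. Nonnegativity and smoothness of the loss give

$$\|\nabla\ell(u)\|^2\le2\ell(u),\qquad \ell(u+v)\le2\ell(u)+\|v\|^2.\tag{A.2}$$

Put $q=1-\eta\lambda\ge1/2$ and $\mathcal S_t[b]=\eta\sum_{r<t}q^{t-1-r}b_r$. Then $\mathcal S_t[1]\le H$ for $t\le T$. Also, if $u_0=0$ and $u_{r+1}\le qu_r+\eta b_r$ for all $r<t$, then $u_t\le\mathcal S_t[b]$.

For either run define

$$G_t^2=\mathbb E_i\|g_{t,i}\|^2,\qquad a_t=\mathbb E_i\Phi(z_{t,i})^*g_{t,i},\qquad w_0=0,\qquad w_{t+1}=qw_t-\eta a_t.$$

Then $\|a_t\|\le\kappa G_t$. The vectors $w_t$ are built from the gradients of the actual nonlinear run, and they place both runs in one Hilbert space.

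**Lemma 1.** *Let $F_t$ be the outputs of either run, with $G,R,H,\eta$ as in Theorem 1. Suppose $|F_0-f_0|\le1$, and suppose that this network's kernel distance is at most $\delta\le1/(GH)$. Then for all $t\le T$,*

$$\mathcal S_t[G_\cdot^2]\le G^2H,\qquad \mathcal S_t[G_\cdot]\le GH,\qquad \|\theta_t-\theta_0\|\le R,\qquad |F_t-F_0-\Phi w_t|\le\delta GH.$$

*Proof.* All four bounds are trivial at $t=0$. Suppose they hold at all times $r<t$.

For such $r$ we have $|F_r-\Phi w_r-f_0|\le2$. Put $B=2\mathcal L_0+4\le G^2/8$. By convexity, (A.1) and (A.2),

$$\langle a_r,w_r\rangle\ge\mathbb E_i\big[\ell(F_r(z_{r,i}))-\ell(F_r(z_{r,i})-\Phi(z_{r,i})w_r)\big]\ge\tfrac12G_r^2-B.$$

Since $q\ge1/2$ and $\eta\kappa^2\le1/4$,

$$\|w_{r+1}\|^2=q^2\|w_r\|^2-2\eta q\langle a_r,w_r\rangle+\eta^2\|a_r\|^2\le q\|w_r\|^2+\eta\big(2B-\tfrac14G_r^2\big).$$

Hence $0\le2BH-\frac14\mathcal S_t[G_\cdot^2]$, which gives the first bound. The second follows by Cauchy–Schwarz.

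Unrolling (3) gives

$$\theta_t-\theta_0=-\eta\sum_{r<t}q^{t-1-r}\,\mathbb E_iJ_{\theta_r}(z_{r,i})^\top g_{r,i}.$$

By (A.1), the average at time $r$ has squared norm at most $(\kappa^2+\delta)G_r^2\le(\kappa+1)^2G_r^2$. This gives the third bound.

Finally, (2) yields

$$F_t-F_0=-\eta\sum_{r<t}q^{t-1-r}\int_0^1\mathbb E_i\,J_{\theta_0+u(\theta_t-\theta_0)}(\cdot)J_{\theta_r}(z_{r,i})^\top g_{r,i}\,du.\tag{A.3}$$

Replacing each product of Jacobians by $K$ turns the right side into $\Phi w_t$. All parameters in (A.3) lie in the ball of radius $R$, so the replacement costs at most $\delta\,\mathcal S_t[G_\cdot]\le\delta GH$. ∎

*Proof of Theorem 1.* Put $v_t=w_t-w_t^s$. By Lemma 1,

$$f_t-f_t^s=\Phi v_t+e_t,\qquad |e_t|\le\beta.\tag{A.4}$$

Thus $|f_t-f_t^s|\le\beta+\kappa\|v_t\|$, and it remains to bound $\|v_t\|$. We drop the time index on $z$ and $g$.

(a) Convexity of the loss gives

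$$\langle g_i,f_t(z_i)-f_t^s(z_i)\rangle\ge\ell(f_t(z_i))-\ell(f_t^s(z_i)),$$

$$\langle g^s_i,f^s_t(z^s_i)-f_t(z^s_i)\rangle\ge\ell(f^s_t(z^s_i))-\ell(f_t(z^s_i)).$$

The sum of the right sides has average at least $-\rho$. Inserting (A.4) on the left, we obtain

$$\langle a_t-a_t^s,v_t\rangle\ge-\rho-\beta(G_t+G_t^s).$$

Since $v_{t+1}=qv_t-\eta(a_t-a_t^s)$,

$$\|v_{t+1}\|^2\le q\|v_t\|^2+2\eta\big(\rho+\beta(G_t+G_t^s)\big)+2\eta^2\kappa^2\big(G_t^2+(G_t^s)^2\big).$$

Lemma 1 now gives $\|v_t\|^2\le H(2\rho+4G\beta+4\kappa^2G^2\eta)$.

(b) We use nonexpansiveness of a smooth convex gradient step, as in Hardt et al. (2016). Integrating the Hessian gives $g_i-g_i^s=Q_i(f_t(z_i)-f_t^s(z_i^s))$ with $0\preceq Q_i\preceq I$. By (A.4), $a_t-a_t^s=Qv_t+b_t$, where $Q=\mathbb E_i\Phi(z_i)^*Q_i\Phi(z_i)$ and

$$b_t=\mathbb E_i\Phi(z_i)^*Q_i\big(e_t(z_i)+f_t^s(z_i)-f_t^s(z_i^s)\big)+\mathbb E_i\big(\Phi(z_i)-\Phi(z_i^s)\big)^*g_i^s.$$

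We have $0\preceq\eta Q\preceq qI$, so $\|qI-\eta Q\|\le q$. Also $\|b_t\|\le\kappa(\beta+\omega)+\omega G_t^s$. Hence $\|v_{t+1}\|\le q\|v_t\|+\eta\|b_t\|$, and so $\|v_t\|\le H(\kappa\beta+(\kappa+G)\omega)$. ∎

## B Proof of Proposition 1

"W.h.p." means with probability tending to one as $n\to\infty$. Constants $C$ do not depend on $n$ and may change from line to line.

We use the following bound (Vershynin, 2018, Theorem 4.4.5). If an $a\times b$ matrix $Z$ has independent centered entries of subgaussian norm at most $\varsigma$, then

$$\Pr\big[\|Z\|>C\varsigma(\sqrt a+\sqrt b+u)\big]\le2e^{-u^2}.\tag{B.1}$$

In particular, w.h.p. $\|\overline W^l\|\le C$ for all $l\le L+1$ at initialization.

For any dense or masked network, the chain rule shows that the block $J^l$ of the Jacobian belonging to $W^l$ satisfies

$$\|J^l_\theta(x)\|\le\|\bar x\|\prod_{j\le L+1,\ j\ne l}\|\overline W^j\|.\tag{B.2}$$

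In the masked case the matrices on the right are the masked ones. Restricting to the retained coordinates can only shrink a gradient.

### B.1 The Dense Kernel

Let $\Sigma^0(x,x')=\bar x\cdot\bar x'$. For a centered Gaussian process $u$ with covariance $\Sigma^{l-1}$, put

$$\Sigma^l(x,x')=2\,\mathbb E\,\sigma(u(x))\sigma(u(x')),\qquad \dot\Sigma^l(x,x')=2\Pr[u(x)>0,\ u(x')>0].$$

The limiting NTK is $\Theta=\sum_{l=0}^{L}\Sigma^l\prod_{j=l+1}^L\dot\Sigma^j$. It is continuous, because all the variances equal $\|\bar x\|^2\ge1$.

Theorem 3.1 of Arora et al. (2019), together with homogeneity in $\bar x$, shows that for a scalar output and fixed $x,x'$, the initial kernel $J_{\theta_0}(x)J_{\theta_0}(x')^\top$ converges in probability to $\Theta(x,x')$. We need a uniform version. Its proof uses their Gaussian conditioning and the counting of sign changes from Allen-Zhu et al. (2019).

**Lemma 2.** *For fixed $R$, the supremum of $\|J_\theta(x)J_{\theta'}(x')^\top-\Theta(x,x')I_k\|$ over $x,x'\in\mathcal X$ and over $\theta,\theta'$ within distance $R$ of $\theta_0$ tends to zero in probability.*

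*Proof.* **Fixed inputs.** At $\theta_0$, the diagonal entries converge by the cited theorem. An off-diagonal entry equals $(2/n)a^\top Qa'$, where $a,a'$ are different rows of $W^{L+1}$. The matrix $Q$ depends only on the hidden weights, and w.h.p. $\|Q\|\le C$. The conditional second moment of this entry is then at most $4C^2/n$.

By compactness of $\mathcal X$, continuity of $\Theta$ and (B.2), it remains to prove the following. For each $x_0$ and $\zeta>0$ there is $r\in(0,1)$ such that w.h.p.

$$\|J_\theta(x)-J_{\theta_0}(x_0)\|\le\zeta\quad\text{whenever }\|x-x_0\|\le r,\ \|\theta-\theta_0\|\le R.\tag{B.3}$$

It suffices to treat one output, with readout row $a$. Let $D^l$ be the diagonal matrix indicating the active neurons of layer $l$. Put $b^L=\sqrt{2/n}\,a$ and $b^{l-1}=(\overline W^l)^\top D^lb^l$. The gradient in $W^l$ is $D^lb^l(h^{l-1})^\top$, and the gradient in $a$ is $h^L$.

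**No small set of coordinates carries much of $b^l$.** Call random vectors $v\in\mathbb R^n$ *spread* if for every $\zeta'>0$ there is $\gamma>0$ such that w.h.p. $\|v_I\|\le\zeta'$ for all index sets with $|I|\le\gamma n$. For standard Gaussian $\xi$, the vector $\xi/\sqrt n$ is spread. This follows from the law of large numbers and

$$\|\xi_I\|^2/n\le\gamma M^2+n^{-1}\textstyle\sum_j\xi_j^21_{|\xi_j|>M}.$$

Work at $(x_0,\theta_0)$. Given the earlier layers, $\overline W^lh^{l-1}=\sqrt{2/n}\,\|h^{l-1}\|\,\xi$ with $\xi$ standard Gaussian. Hence $\|h^l\|\to\|\bar x_0\|\ge1$ in probability, and $h^l$ is spread. Also, for fixed $r$, w.h.p. at most $\sqrt r\,n$ preactivations in each layer have magnitude at most $\sqrt{r/n}$.

The vector $b^L$ is spread. For $2\le l\le L$, let $e=h^{l-1}/\|h^{l-1}\|$, and condition on $W^le$ and on all other weight matrices. This determines $D^lb^l$. The component of $b^{l-1}$ orthogonal to $e$ then has the law of $\sqrt{2/n}\,\|D^lb^l\|(I-ee^\top)\xi$. We may therefore write $b^{l-1}=c_1e+c_2\xi/\sqrt n$, with $|c_1|,|c_2|\le C$ w.h.p. So every $b^l$ is spread.

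**Perturbation.** Use primes for quantities at a pair $(x,\theta)$ as in (B.3). For large $n$, each $\overline W^l$ moves by at most $R\sqrt{2/n}\le r$. Every preactivation vector and every $h^l$ therefore moves by at most $Cr$.

At most $C^2rn$ preactivations in a layer can move by more than $\sqrt{r/n}$. Thus $D'^l$ and $D^l$ differ on a set $I$ of at most $C\sqrt r\,n$ indices. We have $\|b'^L-b^L\|\le r$ and

$$\|D'^lb'^l-D^lb^l\|\le\|b'^l-b^l\|+\|b^l_I\|,\qquad \|b'^{l-1}-b^{l-1}\|\le C\|D'^lb'^l-D^lb^l\|+Cr.$$

Since the $b^l$ are spread, downward induction on $l$ gives (B.3) for small $r$. ∎

### B.2 Three Auxiliary Lemmas

ReLU features are nonnegative, so we need a nonnegative factorization of the NTK. This is where we use $\mathcal X\subset[0,\infty)^d$.

**Lemma 3.** *For every $\zeta>0$ there are an integer $P$ and matrices $V^1\in\mathbb R^{P\times(d+1)}$, $V^2\in\mathbb R^{P\times P}$ such that $\psi(x)=\sigma(V^2\sigma(V^1\bar x))$ satisfies $|\psi(x)\cdot\psi(x')-\Theta(x,x')|\le\zeta$ on $\mathcal X^2$.*

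*Proof.* Take a fine finite net $(x_j)$ of $\mathcal X$ and a continuous partition of unity $(\chi_j)$, with $\chi_j$ supported near $x_j$. By uniform continuity, $\sum_{i,j}\chi_i(x)\chi_j(x')\Theta(x_i,x_j)$ is within $\zeta/2$ of $\Theta(x,x')$.

Finite sums of matrices $vv^\top$ with entrywise nonnegative $v$ form the completely positive cone. This cone is closed, convex and stable under entrywise products. It contains the Gram matrix of $\Sigma^0$ on the net, since $\bar x\ge0$. It contains those of $\Sigma^l$ and $\dot\Sigma^l$, which are expectations of such rank-one matrices. Hence $\Theta(x_i,x_j)=\sum_av_a(i)v_a(j)$ for finitely many vectors $v_a\ge0$.

The functions $\phi_a=\sum_jv_a(j)\chi_j$ are continuous and nonnegative, and $\sum_a\phi_a(x)\phi_a(x')$ is within $\zeta/2$ of $\Theta$. One-hidden-layer ReLU networks with biases are dense in $C(\mathcal X)$ (Leshno et al., 1993). So $(\phi_a)_a$ can be approximated uniformly by a map $V^2\sigma(V^1\bar x)$. Applying $\sigma$ does not increase the error, because $\phi_a\ge0$. Padding with zeros gives a common width $P$. ∎

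For $P$ disjoint groups of equally many neurons in a layer, let $U\in\mathbb R^{n\times P}$ have their normalized indicator vectors as columns. Then

$$U^\top U=I,\qquad \sigma(Uv)=U\sigma(v).\tag{B.4}$$

The next lemma combines selection by sign (Zhou et al., 2019) with unbiased sparsification (Achlioptas and McSherry, 2007).

**Lemma 4 (Planting a matrix).** *Let $W$ be an $n\times n$ standard Gaussian matrix. Let $U',U''$ describe groups of sizes $n',n''$ chosen independently of $W$, and put $n_*=\max\{n',n''\}$. Suppose $V\in\mathbb R^{P\times P}$ has $|V_{ab}|\le\sqrt{n'n''/(\pi n)}$. There is a random mask $M$, supported between these groups, such that with probability at least $1-2e^{-n_*}$,*

$$\|M\odot\overline W-U'VU''^\top\|\le C\sqrt{Pn_*/n}.$$

*Proof.* For $i$ in row group $a$ and $j$ in column group $b$, keep $W_{ij}$ if $W_{ij}V_{ab}>0$ and an independent coin of bias $|V_{ab}|\sqrt{\pi n/(n'n'')}$ succeeds. Since $\mathbb E\,\sigma(W_{ij})=1/\sqrt{2\pi}$, the masked entry of $\overline W$ has mean $V_{ab}/\sqrt{n'n''}$. The centered entries are independent, with subgaussian norm at most $C/\sqrt n$. Apply (B.1). ∎

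**Lemma 5.** *Let $h$ map a cube containing $\mathcal X$ to $\mathbb R^n$, with supremum norm and Lipschitz constant at most $\Lambda$. Let $A\in\mathbb R^{k\times n}$ have independent entries with $\mathbb Ee^{uA_{ij}}\le e^{u^2/2}$ for all $u$. For each $\zeta>0$ there is a finite family of continuous functions, not depending on $n$, $h$ or the law of $A$, such that $Ah$ is uniformly within $\zeta$ of one of them with probability at least $1-\zeta$.*

*Proof.* Subgaussianity gives $\mathbb E\|Ah(x)\|^j\le C_j\Lambda^j$ and $\mathbb E\|Ah(x)-Ah(x')\|^j\le C_j\Lambda^j\|x-x'\|^j$ for every $j$. Take $j>d$. By Kolmogorov's tightness criterion, one compact set of continuous functions has probability at least $1-\zeta$ under all these laws. Take a finite $\zeta$-net of that set. ∎

### B.3 Construction of the Mask

The kernel branch uses the first half of each hidden layer, and the offset branch uses the second half. No retained weight joins the two halves. Hence the outputs of the branches add, and so do their kernels. As in Malach et al. (2020), some neurons are selected because their weights lie near prescribed values.

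**Step 1: choosing the kernel branch.** Take $\psi$ from Lemma 3 with error $\zeta/2$, and put $V^l=I_P$ for $3\le l\le L$. Let $\tau\in(0,1)$ be a tolerance to be fixed below. In Steps 1 and 2, $C$ may depend on $\psi$, but not on $\tau$, $R$, or the numbers $\mu,n_2$ introduced next.

Layer $l$ gets $P$ groups of size $n_l$, described by $U_l$. For odd $l$ we take $n_l=n_1=\lfloor\mu n\rfloor$. For even $l$ we take $n_l=n_2$, a constant. The groups are chosen as follows.

- In layer 1, the neurons of group $a$ have incoming weight vectors within $\tau$ of row $a$ of $V^1$. All their incoming weights are retained.
- In layer $L$, the neurons have outgoing weight vectors of norm at most $\tau$, and are selected using only these norms. All their outgoing weights are retained.
- In the other layers, the groups are fixed in advance.

Each requirement holds for a given neuron with probability bounded below. So the groups exist w.h.p. if $\mu\in(0,\tau^2]$ is a small enough constant. They are independent of $W^2,\dots,W^L$.

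Put $\nu=\sqrt{2n_1/n}$, which tends to $\sqrt{2\mu}$. Choose $n_2$ so large that Lemma 4 allows us to plant $V^2/\nu$ in layer 2 and $I_P$ in layers $3,\dots,L$. The branch has at most

$$(d+1+k)Pn_1+(L-1)P^2n_1n_2=O(n)$$

weights.

**Step 2: its kernel.** Let $B^l$ denote the masked matrix $\overline W^l$ of this branch. The choice of groups and Lemma 4 give, w.h.p.,

$$\begin{aligned}
&\|\nu^{-1}B^1-U_1V^1\|\le C\tau, &&\|\nu B^2-U_2V^2U_1^\top\|\le C\tau,\\
&\|B^l-U_lU_{l-1}^\top\|\le C\tau\quad(3\le l\le L),\qquad &&\|B^{L+1}\|\le C\tau\nu.
\end{aligned}\tag{B.5}$$

The first and last of these are Frobenius norm estimates. Moving the parameters by at most $R$ changes each $B^l$ by at most $R\sqrt{2/n}$. So for large $n$, (B.5) holds on the whole ball of radius $R$, after doubling $C$.

By positive homogeneity, the factors $\nu^{-1}$ and $\nu$ cancel in the forward pass. With (B.4), the last hidden layer of the branch satisfies

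$$\|h^L_\theta(x)-U_L\psi(x)\|\le C\tau$$

for all $x\in\mathcal X$ and all $\theta$ in the ball. The readout weights therefore contribute

$$\big(h_\theta^L(x)\cdot h^L_{\theta'}(x')\big)I_k=\big(\psi(x)\cdot\psi(x')+O(\tau)\big)I_k$$

to the kernel.

By (B.5), $\|B^1\|\le C\nu$, $\|B^2\|\le C/\nu$, $\|B^{L+1}\|\le C\tau\nu$, and the other norms are at most $C$. So (B.2) gives $\|J^l\|\le C\tau$ for every $l\le L$. We now fix $\tau$ so small that the kernel of the branch is within $3\zeta/4$ of $\Theta I_k$, for all pairs of inputs and all pairs of parameters in the ball.

**Step 3: an offset branch for a fixed function.** Let $F(x)=V'\sigma(V\bar x)$ be a fixed one-hidden-layer network with $P'$ neurons. In the second half of each layer take $P'$ groups of size $n'=\lceil\sqrt{\pi n}\rceil$, described by $U'_l$.

In layer 1, choose for group $a$ neurons whose incoming weights are within $1/\log n$ of row $a$ of $V$. In layer $L$, choose neurons whose outgoing weights are within $1/\log n$ of column $a$ of $V'/\sqrt{2\pi}$. Retain these weights. The groups exist w.h.p., since each has at least $n/(\log n)^{O(1)}$ candidates in expectation. Plant $I_{P'}$ in layers $2,\dots,L$ by Lemma 4. This branch also has $O(n)$ weights.

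W.h.p. its masked matrices satisfy, with errors in operator norm,

$$\overline W^1=\sqrt{\tfrac{2n'}n}\,\big(U_1'V+o(1)\big),\qquad \overline W^l=U'_lU_{l-1}'^\top+o(1),\qquad W^{L+1}=\sqrt{\tfrac{n'}{2\pi}}\,\big(V'U_L'^\top+o(1)\big),$$

where $2\le l\le L$. The two scalar factors have product $n'/\sqrt{\pi n}\to1$. By (B.4), the initial output of the branch is $F+o(1)$, uniformly on $\mathcal X$.

On the ball of radius $R$, both $\|\overline W^1\|$ and $\|\overline W^{L+1}\|$ are $O(n^{-1/4})$, and the other norms are $O(1)$. Every product in (B.2) contains at least one of the two small factors. So the kernel of this branch is $O(n^{-1/2})$.

**Step 4: choosing the offset.** Let $f_0^{\rm ker}$ be the initial output of the kernel branch. Lemma 5 applies to $f_0$ after conditioning on the hidden weights, on the event that all hidden $\|\overline W^l\|\le C$.

It also applies to $f_0^{\rm ker}$. Condition on the hidden weights, the coins, and the absolute values of the readout weights. This fixes the kernel branch and determines whether (B.5) holds at initialization. The retained readout weights are then independent, symmetric and bounded by 1, and (B.5) bounds the Lipschitz constant of $h^L$.

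By Lemma 5 and universal approximation, there is a finite family $\mathcal F$ of one-hidden-layer networks, independent of $n$ and $R$, with the following property. With probability at least $1-\zeta/2-o(1)$, the function $f_0-f_0^{\rm ker}$ is uniformly within $\zeta/2$ of some $F\in\mathcal F$.

Since $\mathcal F$ is finite, Step 3 succeeds w.h.p. for all its members at once. We retain only the offset branch of the member closest to $f_0-f_0^{\rm ker}$. The resulting mask has at most $C_\zeta n$ weights, target distance at most $\zeta/2+o(1)$, and kernel distance at most $3\zeta/4+o(1)$. Lemma 2 handles the dense network.

The existence of such a mask is an event depending on $\theta_0$ alone, and its probability is at least that of success of this randomized construction. This proves Proposition 1. ∎

## C Proof of Theorem 2

The lower bound needs an estimate that is uniform over masks.

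**Lemma 6.** *Let $W$ be an $n\times n$ standard Gaussian matrix and let $1\le j\le n$. With probability at least $1-e^{-j}$, every mask $M$ with at most $j$ ones satisfies*

$$\|M\odot W\|\le C\sqrt{j\log(en/j)},$$

*where $C$ is an absolute constant.*

*Proof.* For unit vectors $u,v$, let $Z_{u,v}$ be the maximum of $u^\top(M\odot W)v$ over these masks. It is a maximum of linear functionals of $W$ of Euclidean norm at most 1, so it is 1-Lipschitz. By Cauchy–Schwarz,

$$Z_{u,v}\le\sqrt j\,\Big(\sum_{a,b}u_a^2v_b^2W_{ab}^2\Big)^{1/2}.$$

Thus $\mathbb EZ_{u,v}\le\sqrt j$, and Gaussian concentration gives $\Pr[Z_{u,v}>\sqrt j+r]\le e^{-r^2/2}$.

For each set of $j$ coordinates, take a $1/4$-net of its unit sphere with at most $9^j$ points. The union $\mathcal N$ of these nets has at most $(9en/j)^j$ points. Each mask is supported in a $j\times j$ submatrix, so $\|M\odot W\|\le2\max_{u,v\in\mathcal N}Z_{u,v}$. A union bound with $r^2/2=2j\log(9en/j)+j$ finishes the proof. ∎

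*Proof of Theorem 2.* We use supremum norms throughout. By Lemma 5 there is $B_0=B_0(\Delta)$ such that $\sup_{\mathcal X}\|f_0\|\le B_0$ with probability at least $1-\Delta/3$ for large $n$. On this event, (A.2) gives

$$\mathcal L_0\le2\sup_{y\in\mathcal Y}\ell(0,y)+B_0^2$$

for every training problem. So one constant $G=G(\Delta)$ is admissible in Theorem 1 for all of them. Put $R=(\kappa+1)GH$.

(i) Choose $\zeta\le\Delta/3$ so small that $\bar\beta=\zeta(1+2GH)$ satisfies $\bar\beta+2\kappa\sqrt{GH\bar\beta}\le\Delta$. Take the mask of Proposition 1. Then $\beta\le\bar\beta<1$, so $\alpha\le1$ and $\delta GH\le1$. None of these quantities depends on the training problem. Theorem 1(a) and subadditivity of the square root give (6).

(ii) Apply Lemma 6 to each layer with $j=\lfloor cn\rfloor$, viewing the first and last layers as submatrices of square Gaussian matrices. W.h.p., every mask with at most $cn$ weights has

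$$\|\overline W^l\|\le C\sqrt{c\log(e/c)}+R\sqrt{2/n}$$

for all its masked matrices, throughout the ball of radius $R$. By (B.2), we can choose $c$ so that $\|J^s_\theta(x)\|^2\le\Delta/(GH)$ on that ball for large $n$.

If $\alpha>1$, then $\operatorname{Err}(m)>1$ already at $t=0$. Otherwise, Lemma 1 applies to the sparse run with $K=0$ and $\delta=\Delta/(GH)$. It gives $\sup_{\mathcal X}\|f_t^s-f_0^s\|\le\Delta$ for all $t\le T$. The triangle inequality then yields $D\le2\operatorname{Err}(m)+\Delta$.

The total failure probability is at most $2\Delta/3+o(1)$. ∎

**Remark (a problem with $D\ge1$).** The inequality $uv\le\sigma(u)\sigma(v)+\sigma(-u)\sigma(-v)$ gives $\Sigma^l\ge\Sigma^{l-1}$. All terms of $\Theta$ are nonnegative, so $\Theta\ge\Sigma^L\ge\Sigma^0\ge1$.

Take $k=1$, the squared loss, $\lambda=0$, $\eta T=H=2$, and all labels equal to $B_0+2$. The inputs, perturbation sets and attack are arbitrary. Work on the event $\sup_{\mathcal X}|f_0|\le B_0$. If $D<1$, then every residual $g_{t,i}$ is at most $-1$. By Lemmas 1 and 2, w.h.p. every kernel value in (A.3) is at least $1/2$. Hence $f_T-f_0\ge\eta T/2=1$, a contradiction.

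So $D\ge1$. For $\Delta\le1/2$, every mask with at most $cn$ weights therefore has error at least $1/4$ on this problem.
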